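# A Short Proof of Square-Root Sum Hardness for Augmented Interval Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chonev proved that reachability in augmented interval Markov chains (AIMCs) is hard for the square-root sum problem, even if the structure is $\epsilon$-known and has no cycles other than self-loops on two sinks. We give a shorter, self-contained proof under the same restrictions. For positive integers $r_1,\dots,r_m$ with $m\ge2$, we build an AIMC with $3m+3$ vertices whose least probability of failure is exactly $(\sqrt{r_1}+\dots+\sqrt{r_m})^{-2}$. The construction uses one path for each $r_i$ and needs no rescaling. Its analysis is a single application of the inequality of arithmetic and geometric means.

## I. Introduction

The transition probabilities of a stochastic system are often available only as estimates. Interval Markov chains [JL91] account for this by giving each transition a range of permitted values. *Augmented interval Markov chains (AIMCs)*, introduced by Chonev [Cho17], can also require selected transitions to take the same value. The reachability problem asks whether some permitted choice of values makes the probability of reaching a target meet a threshold.

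The principal lower bound of [Cho17], Theorem 6 there, is that this problem is hard for the square-root sum problem. It holds even when the graph is the same for all choices, is acyclic apart from two sinks, and has edge probabilities bounded away from zero. We know of two earlier routes to this result. The original proof builds a twelve-vertex gadget for each radicand, with four paths whose probabilities add up to $(\alpha x-\beta x^3+\beta)/4$. It tunes $\alpha$ and $\beta$ using two scaling constants, maximises the cubic by differentiation, and averages the gadgets, correcting the threshold for their offsets. Later, Winkler, Junges, Pérez and Katoen [WJPK19], [JKPW21] proved the stronger result that reachability in acyclic parametric Markov chains is complete for the existential theory of the reals. They note in [WJPK19] that this extends to parameters bounded away from $0$ and $1$. That route needs both the hardness of bounded quartic feasibility and Chonev's encoding of arbitrary polynomials as chains.

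Our proof draws on two earlier ideas. From [Cho17] we take the use of equal edges along a path to produce a cubic. From Vlassis, Littman and Barber [VLB12] we take the idea of optimising a convex function of one distribution indexed by all the radicands. Their reduction, for blind controllers in Markov decision processes, applies Jensen's inequality to a sum of reciprocals. It does not yield Chonev's theorem: the reciprocals come from self-loops at non-sink states, and the comparison encoded is $\sum_i\sqrt{r_i}\le k$ rather than $\sum_i\sqrt{r_i}\ge k$. See also [ACMS26], where Hölder's inequality extracts sums of roots from Markov chains with $L_p$ uncertainty sets.

In this paper we reprove Chonev's theorem in full (Theorem 1) using the following experiment. Draw three independent samples from a distribution $x$ on $\{1,\dots,m\}$. If all three equal $i$, fail with probability $1/r_i$; in every other case, succeed. The failure probability is $\sum_i x_i^3/r_i$, and its minimum over $x$ is $(\sum_i\sqrt{r_i})^{-2}$. The coefficients $1/r_i$ are already probabilities, so there is no negative term to simulate, nothing to rescale and no offset to remove. Three remarks on variations of the construction follow the proof, which does not depend on them. We do not revisit the upper bounds of [Cho17].

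## II. Preliminaries

### A. Markov chains

We use the terminology of [Cho17]. A *Markov chain* $M=(V,\delta)$ has a finite vertex set $V$ and a function $\delta:V^2\to[0,1]$ with $\sum_v\delta(u,v)=1$ for each $u$. Its *structure* is the directed graph of pairs with $\delta(u,v)>0$. A *sink* is a vertex $u$ with $\delta(u,u)=1$. We write $\mathbb P^M(s\twoheadrightarrow t)$ for the probability that a run from $s$ visits $t$.

An *AIMC* $\mathcal M=(V,\Delta,C)$ assigns to each pair of vertices an interval $\Delta(u,v)\subseteq[0,1]$ with rational endpoints, and has a set $C\subseteq V^4$ of *edge equality constraints*. A Markov chain $(V,\delta)$ *refines* $\mathcal M$ if $\delta(u,v)\in\Delta(u,v)$ for all $u,v$, and $\delta(u,v)=\delta(u',v')$ for all $(u,v,u',v')\in C$. Refinements may have irrational probabilities. The set of refinements is written $[\mathcal M]$.

The structure of $\mathcal M$ is *$\epsilon$-known* if all refinements have the same structure and all their non-zero transition probabilities exceed some $\epsilon>0$. As in [Cho17], $\epsilon$ may depend on $\mathcal M$.

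An instance of the *reachability problem* consists of an AIMC $\mathcal M$, vertices $s,t$, a rational $\tau\in[0,1]$ and a relation ${\sim}\in\{\le,\ge\}$. It is positive if $\mathbb P^M(s\twoheadrightarrow t)\sim\tau$ for some $M\in[\mathcal M]$.

### B. Square-root sum problem

An instance of the *square-root sum problem* consists of natural numbers $r_1,\dots,r_m,k$ in binary. It is positive if $\sqrt{r_1}+\dots+\sqrt{r_m}\ge k$. The question of its membership in $\mathbf{NP}$ goes back to [GGJ76].

We may assume that $m\ge2$ and that $k$ and all $r_i$ are positive. To arrange this, delete any zero radicands, append two radicands equal to $1$, and add $2$ to $k$.

## III. Hardness for Square-Root Sum Problem

We now express the three-sample experiment as an AIMC and compute its least failure probability.

**Theorem 1** (Chonev). *The square-root sum problem has a polynomial-time many-one reduction to AIMC reachability. This holds for either relation $\le$ or $\ge$, and with AIMCs whose structure is $\epsilon$-known and has no cycles other than the self-loops on two sinks.*

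*Proof.* Given $r_1,\dots,r_m,k$ as above, put
$$\eta=\frac1{r_1+\dots+r_m}\le\frac12,\qquad I=[\eta,1-\eta].$$
The AIMC $\mathcal M$ has an initial vertex $v_0$, sinks $S$ and $F$, and three vertices $a_i,b_i,c_i$ for each $i$, connected as in Figure 1.

```
        x_i         x_i         x_i        1/r_i
  v_0 ------> a_i ------> b_i ------> c_i ------> F
               |           |           |
               | 1-x_i     | 1-x_i     | 1-1/r_i
               v           v           v
               S           S           S
```

*Figure 1. The path for $r_i$. The vertices $v_0$, $S$ and $F$ are common to all $m$ paths. The self-loops on the sinks are not drawn.*

The edges marked $x_i$ or $1-x_i$ have interval $I$, and for each $i$ the three edges marked $x_i$ are constrained to be equal. The edges leaving $c_i$ have the fixed probabilities shown. The sink loops have probability $1$, and all other pairs have probability $0$. This AIMC can be written down in polynomial time.

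The refinements of $\mathcal M$ correspond exactly to the vectors $x\in I^m$ with $\sum_i x_i=1$, this equation being the requirement that the probabilities leaving $v_0$ sum to one. Each pair of vertices has probability $0$ in every refinement or probability at least $\eta$ in every refinement; note that $1-1/r_i$ is either $0$ or at least $1/2$. Hence the structure is $\epsilon$-known with $\epsilon=\eta/2$. Its only cycles are the two sink loops.

Let $R=\sum_i\sqrt{r_i}$ and $p_i=\sqrt{r_i}/R$. The $p_i$ sum to $1$, and each is at least $1/R\ge\eta$. Since $m\ge2$, each is also at most $1-\eta$. Thus $x=p$ gives a refinement.

Now let $M$ be any refinement, with vector $x$. The inequality of arithmetic and geometric means gives $x_i^3+p_i^3+p_i^3\ge3x_ip_i^2$. Summing over the $m$ paths to $F$, we obtain
$$
\mathbb P^M(v_0\twoheadrightarrow F)
=\sum_{i=1}^m\frac{x_i^3}{r_i}
=\frac1{R^2}\sum_{i=1}^m\frac{x_i^3}{p_i^2}
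\ge\frac1{R^2}\sum_{i=1}^m(3x_i-2p_i)
=\frac1{R^2},
\tag{1}
$$
with equality at $x=p$. Therefore
$$R\ge k\iff \mathbb P^M(v_0\twoheadrightarrow F)\le\frac1{k^2}\ \text{ for some }M\in[\mathcal M].$$
Every run enters exactly one of the sinks, so the inequality on the right can also be written $\mathbb P^M(v_0\twoheadrightarrow S)\ge1-1/k^2$. This gives the reduction for both relations. ∎

The inequality in (1) is classical: it is a case of Radon's form of Hölder's inequality.

*Remark 2.* Our vertex $v_0$ has $m$ uncertain outgoing edges, whereas in Chonev's gadgets no vertex has more than two. The theorem does not require this feature, but we can recover it. Take a full binary tree with leaves $c_1,\dots,c_m$, keeping the edges that leave each $c_i$. Join each internal node to its two children by three-edge paths with probabilities $y,y,y$ and $1-y,1-y,1-y$, using a fresh variable $y\in I$ for each node. The intermediate vertices send their remaining probability to $S$.

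Let $R_u$ be the sum of $\sqrt{r_i}$ over the leaves of the subtree at $u$. We claim that the least probability of reaching $F$ from $u$ is $1/R_u^2$. This is clear at a leaf. If $u$ has children $v,w$, their subtrees share no variables, so by induction the least probability is
$$\min_{y\in I}\left(\frac{y^3}{R_v^2}+\frac{(1-y)^3}{R_w^2}\right)=\frac1{(R_v+R_w)^2}.$$
The equality is the calculation (1) for the two real radicands $R_v^2$ and $R_w^2$. The minimiser $R_v/R_u$ lies in $I$ because $R_v,R_w\ge1$ and $R_u\le1/\eta$. Starting at the root, we obtain Theorem 1 with every vertex having at most two successors.

*Remark 3.* Each path in Figure 1 contains at most three interval-valued edges. With closed intervals, this cannot be lowered to two unless the square-root sum problem is in $\mathbf{NP}$. Suppose that an AIMC has closed intervals and the structure required in Theorem 1, and that no path contains more than two interval-valued edges. Its refinements form a rational polytope. The reachability probability is a rational polynomial of degree at most two in the edge probabilities, computable in polynomial time in reverse topological order. Vavasis [Vav90] proved that deciding whether a rational quadratic polynomial takes a value at most a given rational on a rational polyhedron is in $\mathbf{NP}$. Negating the polynomial if necessary, this covers both relations.

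*Remark 4.* Parallel three-edge paths also give the other lower bound of [Cho17]: reachability with threshold $1$ is $\mathbf{NP}$-hard when the structure may vary between refinements. The argument is essentially the reduction of Koller and Megiddo [KM92] for games with imperfect recall.

Given a 3-CNF formula, let $v_0$ choose a clause uniformly. For each clause, a path leads to $F$ with one edge per literal, and all remaining probability goes to $S$. Using equality constraints, give the edge for a literal $z$ probability $1-y_z$ and the edge for $\neg z$ probability $y_z$, where $y_z\in[0,1]$. Then $S$ is reached with probability $1$ exactly when every clause contains a literal $z$ with $y_z=1$ or a literal $\neg z$ with $y_z=0$. Such values exist if and only if the formula is satisfiable.
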